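\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{A short proof of the error bound for Gramian-based dimension reduction
of stable linear Stratonovich equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we revisit the output error bound of Jamshidi and Redmann for
linear Stratonovich systems that are reduced by balancing and truncation. As in
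their theorem, the initial state is zero, and the full and the reduced system are
mean square asymptotically stable. Their proof starts from a general bound in
terms of three reachability Gramians and rearranges it by means of the associated
matrix equations. We give a shorter, self-contained proof that needs none of
these equations. It\^o's formula is applied to one quadratic form, along the
reduced impulse response and along the leading block of the full one. The two
processes start from the same matrix and tend to zero, so the boundary terms
agree. The remaining terms are exactly those of the bound.
\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large dynamical system by a small one with
a similar output. Balancing methods achieve this by diagonalizing a Gramian and
discarding the variables that belong to its small entries. We refer to
\cite[Chapter 7]{Antoulas} for the deterministic theory, including a formula for
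the $\mathcal H_2$-error. For It\^o equations, error bounds of this type can be
found in \cite{BennerRedmann, RedmannJamshidi, RedmannDuff}.\smallskip

Jamshidi and Redmann \cite{JR} extended Gramian-based MOR to equations driven by
fractional Brownian motion with Hurst parameter $H\in[1/2,1)$. Their main theorem
\cite[Theorem 5.4]{JR} concerns the Stratonovich case $H=1/2$ with zero initial
state. It bounds the output error of the truncated system, provided that both
systems are mean square asymptotically stable. Their proof has the same structure
as that of \cite[Theorem 3.1]{RedmannJamshidi}. It quotes from
\cite{BennerRedmann} an estimate involving the full, the reduced and a mixed
reachability Gramian. It then works block by block with the matrix equations for
these three Gramians, derives a fourth equation for a difference of Gramians, and
uses two trace dualities to reach the stated expression.\smallskip

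In this note, we prove the same bound, under the same assumptions, without that
computation. We regard the leading block of the full impulse response as a
solution of the reduced equation with a residual, and we compare it to the
solution without residual by It\^o's formula. No reduced or mixed reachability
Gramian is introduced, and the full Gramian enters only through its definition as
an integral. The only matrix equations we use are the two in the statement of the
theorem, and each is used once. No result from the MOR literature is assumed.

The tools themselves are known. The passage from outputs to impulse responses,
which we reprove in a few lines, is due to \cite{BennerRedmann}; see also
\cite[Proposition 2.3]{RedmannFreitag}. Evaluating a quadratic form along two
competing trajectories is the verification argument of linear quadratic control
\cite[Chapter 6]{YongZhou}, and pairing a residual with a dual solution is
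standard in a posteriori error analysis \cite{BeckerRannacher}. Within MOR,
quadratic forms in the full and the reduced state were used in
\cite{RedmannTypeII, RedmannEnergy} to obtain $L^2$-error bounds for a different
choice of Gramians. Our contribution is the observation that the verification
argument yields the expression of \cite{JR} directly.\smallskip

Section \ref{sec:setting} fixes the setting. Section \ref{sec:fund} recalls the
fundamental solution and the Gramians. In Section \ref{sec:mor}, we describe the
reduced model, state and prove the error bound, and check the resulting formula
on an explicit example.

\section{Setting and It\^o form of the system}\label{sec:setting}

Let $W=(W_1,\dots,W_q)$ be a standard Brownian motion with respect to a
filtration $(\mathcal F_t)_{t\ge0}$ that satisfies the usual conditions. Controls
$u$ are progressively measurable with
$\|u\|_{L^2_T}^2:=\E\int_0^T\|u(t)\|_2^2\dd t<\infty$. We study the Stratonovich
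system
\begin{equation}\label{eq:full}
 \mathrm dx(t)=[Ax(t)+Bu(t)]\dd t+\sum_{i=1}^qN_ix(t)\circ\mathrm dW_i(t),
 \quad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
on $[0,T]$, where $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and
$C\in\R^{p\times n}$. Its It\^o form has the same coefficients, except that $A$
is replaced by
\[
 A_N:=A+\frac12\sum_{i=1}^qN_i^2 .
\]
For matrices, we write $\langle F,G\rangle=\tr(F^\top G)$ and
$\|F\|^2=\langle F,F\rangle$.

Besides the product rule, we need the following textbook facts, see
\cite[Chapter 5]{KaratzasShreve}. A homogeneous linear stochastic differential
equation with constant coefficients and deterministic initial value has a
solution that is unique, both pathwise and in law. All moments of this solution
are bounded on compact time intervals.

\section{Fundamental solutions, stability and Gramians}\label{sec:fund}

The fundamental solution $\Phi$ of \eqref{eq:full} is defined by
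\begin{equation}\label{eq:fund}
 \mathrm d\Phi(t)=A\Phi(t)\dd t+\sum_{i=1}^qN_i\Phi(t)\circ\mathrm dW_i(t),
 \qquad\Phi(0)=I.
\end{equation}
The next lemma is standard. We include its proof for completeness.

\begin{lemma}\label{lem:fund}
The matrix $\Phi(t)$ is invertible. With $\Phi(t,s):=\Phi(t)\Phi(s)^{-1}$, we
have $x(t)=\int_0^t\Phi(t,s)Bu(s)\dd s$, and $\Phi(t,s)$ has the law of
$\Phi(t-s)$ for $t\ge s\ge0$.
\end{lemma}
\begin{proof}
If $\mathrm d\Psi=-\Psi A\dd t-\sum_i\Psi N_i\circ\mathrm dW_i$ and $\Psi(0)=I$,
the product rule gives $\Psi\Phi=I$. It also shows that
$\Phi(t)\int_0^t\Psi(s)Bu(s)\dd s$ solves \eqref{eq:full}. Finally,
$\Phi(s+\cdot,s)$ solves \eqref{eq:fund} with the Brownian motion
$W(s+\cdot)-W(s)$ in place of $W$, so uniqueness in law applies.
\end{proof}

System \eqref{eq:full} is \emph{mean square asymptotically stable} if
$\E\|\Phi(t)\|^2\to0$ as $t\to\infty$. The decay is then exponential, since
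$\E[\Phi(t)\otimes\Phi(t)]$ is a matrix exponential by It\^o's product rule. In
this case, the reachability and observability Gramians
\[
 P:=\E\int_0^\infty\Phi(t)BB^\top\Phi(t)^\top\dd t,\qquad
 Q:=\E\int_0^\infty\Phi(t)^\top C^\top C\Phi(t)\dd t
\]
are well defined.

\section{Model reduction of Stratonovich equations}\label{sec:mor}

\subsection{Balancing and the reduced order model}

A change of state $x\mapsto Sx$ leaves the output unchanged. It replaces
$(A,B,C,N_i,\Phi)$ by $(SAS^{-1},SB,CS^{-1},SN_iS^{-1},S\Phi S^{-1})$, and hence
$P$ by $SPS^\top$. Two choices of $S$ occur in \cite[Theorem 5.4]{JR}.
\begin{itemize}
\item For \emph{$P$-balancing}, $S$ is the orthogonal factor in a spectral
decomposition $P=S^\top\Sigma S$.
\item For \emph{$P/Q$-balancing}, $P$ and $Q$ are positive definite and
$S=\Sigma^{1/2}U^\top L^{-1}$, where $P=LL^\top$ and
$L^\top QL=U\Sigma^2U^\top$ is a spectral decomposition.
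\end{itemize}
In both cases, $SPS^\top$ is the diagonal matrix $\Sigma$. From now on,
\eqref{eq:full} denotes the transformed system, whose coefficients carry a tilde
in \cite{JR}. All that we use about balancing is the block structure
\begin{equation}\label{eq:block}
 P=\diag(\Sigma_1,\Sigma_2),\qquad\Sigma_1\in\R^{r\times r}.
\end{equation}
We partition the coefficients accordingly:
\[
 A=\smat{A_{11}&A_{12}\\A_{21}&A_{22}},\quad
 A_N=\smat{A_{N,11}&A_{N,12}\\A_{N,21}&A_{N,22}},\quad
 N_i=\smat{N_{i,11}&N_{i,12}\\N_{i,21}&N_{i,22}},\quad
 B=\smat{B_1\\B_2},\quad C=\smat{C_1&C_2}.
\]
Truncation of \eqref{eq:full} gives the reduced order model
\begin{equation}\label{eq:rom}
\begin{split}
 \mathrm dx_r(t)&=[A_{11}x_r(t)+B_1u(t)]\dd t
   +\sum_{i=1}^qN_{i,11}x_r(t)\circ\mathrm dW_i(t),\qquad x_r(0)=0,\\
 y_r(t)&=C_1x_r(t).
\end{split}
\end{equation}
We denote its fundamental solution by $\Phi_r$. Its It\^o drift matrix is
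\begin{equation}\label{eq:drift}
 A_{N,r}:=A_{11}+\frac12\sum_{i=1}^qN_{i,11}^2=A_{N,11}-\frac12\Delta,
 \qquad\text{where}\quad\Delta:=\sum_{i=1}^qN_{i,12}N_{i,21}.
\end{equation}

\subsection{The error bound}

The following is \cite[Theorem 5.4]{JR}, where $\Delta$ is called
$\Delta_{N,11}$.

\begin{theorem}[Jamshidi and Redmann]\label{thm:main}
Let the systems \eqref{eq:full} and \eqref{eq:rom}, both started from zero, be
mean square asymptotically stable. Suppose that \eqref{eq:block} holds, as it does
after $P$- or $P/Q$-balancing. Let
$\hat Q=\smat{\hat Q_1&\hat Q_2}\in\R^{r\times n}$ and $Q_r\in\R^{r\times r}$ be
the unique solutions of
\begin{align}
 A_{N,r}^\top\hat Q+\hat QA_N+\sum_{i=1}^qN_{i,11}^\top\hat QN_i
   &=-C_1^\top C,\label{eq:Qhat}\\
 A_{N,r}^\top Q_r+Q_rA_{N,r}+\sum_{i=1}^qN_{i,11}^\top Q_rN_{i,11}
   &=-C_1^\top C_1.\label{eq:Qr}
\end{align}
Then, for every $T>0$ and every control $u$,
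\begin{equation}\label{eq:bound}
 \sup_{t\in[0,T]}\E\|y(t)-y_r(t)\|_2\le
 \Big(\tr\big(\Sigma_1(\hat Q_1^\top-Q_r)\Delta\big)
   +\tr(\Sigma_2\mathcal W)\Big)^{\frac12}\|u\|_{L^2_T},
\end{equation}
where
\[
 \mathcal W:=C_2^\top C_2+2A_{N,12}^\top\hat Q_2
 +\sum_{i=1}^qN_{i,12}^\top
   \Big(2\hat Q\smat{N_{i,12}\\N_{i,22}}-Q_rN_{i,12}\Big).
\]
\end{theorem}

\begin{proof}
We introduce the impulse responses of the two states and the squared distance of
their outputs,
\[
 X=\smat{X_1\\X_2}:=\Phi B,\qquad X_r:=\Phi_rB_1,\qquad
 \mathcal E:=\E\int_0^\infty\|CX-C_1X_r\|^2\dd t.
\]

\emph{Step 1: Reduction to $\mathcal E$.}
Apply Lemma \ref{lem:fund} to the system for the pair $(x,x_r)$, whose
fundamental solution is $\diag(\Phi,\Phi_r)$. It gives
$y(t)-y_r(t)=\int_0^th(t,s)u(s)\dd s$, where
$h(t,s)=C\Phi(t,s)B-C_1\Phi_r(t,s)B_1$ has the law of $(CX-C_1X_r)(t-s)$. The
Cauchy--Schwarz inequality on $\Omega\times[0,t]$ yields
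\[
 \E\|y(t)-y_r(t)\|_2\le\mathcal E^{\frac12}\|u\|_{L^2_T},\qquad t\in[0,T].
\]
It remains to show that $\mathcal E$ equals the sum of traces in
\eqref{eq:bound}.

\emph{Step 2: One quadratic form along two processes.}
Both $Z=X_r$ and $Z=X_1$ satisfy an It\^o equation
\[
 \mathrm dZ=(A_{N,r}Z+a)\dd t+\sum_{i=1}^q(N_{i,11}Z+b_i)\dd W_i,
 \qquad Z(0)=B_1.
\]
For $Z=X_r$, the residuals $a$ and $b_i$ vanish. For $Z=X_1$, the first $r$ rows
of $\mathrm dX=A_NX\dd t+\sum_iN_iX\dd W_i$ and \eqref{eq:drift} give
\begin{equation}\label{eq:residual}
 a=\tfrac12\Delta X_1+A_{N,12}X_2,\qquad b_i=N_{i,12}X_2.
\end{equation}
Note that $Q_r$ is symmetric, because $Q_r^\top$ also solves \eqref{eq:Qr}. We
apply It\^o's product rule and collect the terms free of $a$ and $b_i$ by
\eqref{eq:Qhat} and \eqref{eq:Qr}. This shows that
\begin{align*}
 \langle Z,\hat QX\rangle&\quad\text{has drift}\quad
 -\langle C_1Z,CX\rangle+\langle a,\hat QX\rangle
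 +\sum_{i=1}^q\langle b_i,\hat QN_iX\rangle,\\
 \langle Z,Q_rZ\rangle&\quad\text{has drift}\quad
 -\|C_1Z\|^2+2\langle a,Q_rZ\rangle
 +\sum_{i=1}^q\langle b_i,Q_r(2N_{i,11}Z+b_i)\rangle.
\end{align*}
Hence, $V:=2\langle Z,\hat QX\rangle-\langle Z,Q_rZ\rangle$ has drift
$\|CX-C_1Z\|^2-\|CX\|^2+\rho$, where
\[
 \rho:=2\langle a,\hat QX-Q_rZ\rangle
 +\sum_{i=1}^q\big\langle b_i,\,2\hat QN_iX-Q_r(2N_{i,11}Z+b_i)\big\rangle.
\]
For either choice of $Z$, the process $V$, its drift and its diffusion
coefficients are quadratic forms in $(X,X_r)$. The It\^o integrals therefore have
mean zero, as fourth moments are locally bounded. By stability, $\E V(t)\to0$ and
the drift is integrable on $\Omega\times[0,\infty)$. Consequently,
\[
 \E\int_0^\infty\big(\|CX-C_1Z\|^2+\rho\big)\dd t
 =\E\int_0^\infty\|CX\|^2\dd t-V(0).
\]
The right-hand side is the same for both choices, because $Z(0)=B_1$. For
$Z=X_r$, the left-hand side is $\mathcal E$. Taking $Z=X_1$, we obtain
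\begin{equation}\label{eq:key}
 \mathcal E=\E\int_0^\infty\big(\|C_2X_2\|^2+\rho\big)\dd t,
\end{equation}
where, by \eqref{eq:residual},
\begin{align*}
 \rho={}&\big\langle\Delta X_1+2A_{N,12}X_2,\;
   (\hat Q_1-Q_r)X_1+\hat Q_2X_2\big\rangle\\
 &+\sum_{i=1}^q\Big\langle N_{i,12}X_2,\;
   2\Big(\hat Q\smat{N_{i,11}\\N_{i,21}}-Q_rN_{i,11}\Big)X_1
   +\Big(2\hat Q\smat{N_{i,12}\\N_{i,22}}-Q_rN_{i,12}\Big)X_2\Big\rangle.
\end{align*}

\emph{Step 3: Reading off the traces.}
Apart from terms that pair $X_1$ with $X_2$, the integrand in \eqref{eq:key} is
\[
 \big\langle X_1,(\hat Q_1^\top-Q_r)\Delta X_1\big\rangle
 +\langle X_2,\mathcal WX_2\rangle.
\]
By the definition of $P$, we have
$\E\int_0^\infty XX^\top\dd t=\diag(\Sigma_1,\Sigma_2)$. Thus, for any constant
matrix $M$, the integral $\E\int_0^\infty\langle X_j,MX_k\rangle\dd t$ vanishes
if $j\ne k$ and equals $\tr(\Sigma_jM)$ if $j=k$. We conclude that
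$\mathcal E=\tr\big(\Sigma_1(\hat Q_1^\top-Q_r)\Delta\big)
+\tr(\Sigma_2\mathcal W)$.
\end{proof}

The proof also explains the term with $\Sigma_1$. The retained block $X_1$ enters
the residual \eqref{eq:residual} only through $\frac12\Delta X_1$, which measures
the failure of truncation to commute with the It\^o--Stratonovich correction.

\begin{remark}
In \cite{JR}, the Gramian is first defined with $BB^\top+X_0X_0^\top$ in place of
$BB^\top$, where the columns of $X_0$ span the admissible initial states. The
proof of the error bound there takes $X_0=0$, as we do. If the term
$X_0X_0^\top$ is kept while $x(0)=0$, then \eqref{eq:bound} still holds: apply
Theorem \ref{thm:main} with input matrix $\smat{B&X_0}$ and control
$\smat{u\\0}$.
\end{remark}

\begin{remark}
We used $\Delta$ only through the relation $A_{N,r}=A_{N,11}-\frac12\Delta$. The
alternative reduced model of \cite{JR} truncates the It\^o form, so its It\^o
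drift matrix is $A_{N,11}$. If that model is mean square asymptotically stable,
the same proof applies with $\Delta=0$. It gives the bound
$\tr(\Sigma_2\mathcal W)^{1/2}\|u\|_{L^2_T}$, where \eqref{eq:Qhat} and
\eqref{eq:Qr} are now formed with $A_{N,11}$. Bounds of this form are known from
\cite{BennerRedmann, RedmannDuff}.
\end{remark}

We close with an example in which both expressions for $\mathcal E$ can be
evaluated by hand.

\begin{example}
Let $n=2$, $q=r=1$, $A=-2I$, $N_1=\smat{0&1\\1&0}$ and $B=C^\top=\smat{1\\0}$.
Then
\[
 X(t)=e^{-2t}\begin{bmatrix}\cosh W_1(t)\\ \sinh W_1(t)\end{bmatrix},\qquad
 X_r(t)=e^{-2t},\qquad P=Q=\diag\big(\tfrac38,\tfrac18\big).
\]
Both systems are stable and the full one is already balanced. Direct integration
gives
\[
 \mathcal E=\int_0^\infty e^{-4t}\,\E\big[(\cosh W_1(t)-1)^2\big]\dd t
 =\tfrac38-\tfrac47+\tfrac14=\tfrac3{56}.
\]
On the other hand, $\Delta=1$, $\hat Q=\smat{2/7&0}$, $Q_r=1/4$ and
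$\mathcal W=9/28$. The two traces in \eqref{eq:bound} are therefore $3/224$ and
$9/224$, and their sum is again $3/56$.
\end{example}

\end{document}
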